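\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cD}{\mathcal D}

\title{Inverse Contextual Bandits without a Model: \\ The Price of Imitating a No-Regret Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
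\maketitle

\begin{abstract}
In an inverse contextual bandit, an observer sees the contexts and actions of a learner, but none of its rewards, and must output a good policy. Known rates for the observer rely on a small class of reward functions or policies. We ask what follows from the learner's success alone. We show that every no-regret learner with finite-valued or Gaussian feedback can be imitated, for arbitrary rewards and an arbitrary context distribution, by an observer who knows only a countable list containing the learner's algorithm. We also determine the optimal rate. With $K$ arms, $K$ fixed, and a learner of regret $O(t^{1-\alpha})$, the minimax predictive regret after $N$ rounds is
\[
\exp\Big(-(1+o(1))\sqrt{2\log\tfrac{K}{K-1}\cdot\log N}\Big)
\]
for every $\alpha\in(0,1]$. It is attained by a plurality vote of forecasts made at geometrically spaced times. The matching lower bound holds for a known learner whose total regret is at most $1$. A uniform reward gap improves the optimal rate to $N^{-\alpha/(1+\alpha)}$, and a learner with bounded memory can be matched up to logarithmic factors without any gap.
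\end{abstract}

\section{Introduction}

The decisions of a deployed bandit algorithm are often public while its rewards are not. An auditor or a competitor may want to reconstruct a good policy from those decisions. \citet{kong2026} study this inverse contextual bandit problem for linear rewards. Under a Massart-type condition on the learner's late actions and a uniform reward gap, they obtain predictive regret $\tilde O(N^{-1/2})$ for an observer who imitates a suffix of the log. This is the learner's own rate. They argue that rewards become redundant in the limit, and they leave nonlinear rewards and partial monitoring open. We study the general question behind their result: \emph{if a problem can be learned from feedback, can it be learned by watching the learner, and how quickly?}

Without contexts the answer is immediate, since the observer can copy a random past action. With contexts, the observer must act in situations where it has never seen the learner act. Imitation learning handles this by assuming a small class of rewards or policies. Low regret does not supply such a class. A learner keeps receiving private information, and its policy can keep growing in complexity.

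Two difficulties result. First, the policy used in round $t$ may depend on $t$ private bits, while the observer has only $t$ examples. The observer may therefore never be able to predict the learner's next action. Second, it is not enough to aim for an older and simpler policy. When several arms are nearly optimal, later actions can disagree with that policy on most contexts, so they do not serve as labels for it.

We overcome both with \emph{Multi-Scale Suffix Voting}. The observer forecasts the learner's policy once at each dyadic time scale, and calibrates the forecast against everything the learner could have done at earlier scales. It then plays the arm with the largest total forecast. Each forecast may be poor. Even so, the winning arm is very likely to be one that the learner would have played on this context at \emph{some} scale, and that suffices for low regret.

Our contributions are the following; see also Table~\ref{tab:rates}. Write $\kappa=\log\frac K{K-1}$.
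\begin{itemize}
\item We prove that a learner with regret $O(t^{1-\alpha})$ can be imitated with predictive regret $\exp(-(1-o(1))\sqrt{2\kappa\log N})$, with no reward class, policy class, gap or Massart condition (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}). The result covers arbitrary nonlinear rewards and partial monitoring.
\item We prove that this rate is optimal, including the constant in the exponent (Theorem~\ref{thm:lower}). In particular, no polynomial rate holds in general, even with two arms and a learner of total regret at most $1$.
\item We identify what restores polynomial rates. Bounded memory lets the observer match the learner up to logarithmic factors (Corollary~\ref{cor:memory}). A gap alone does not: it turns a learner's $N^{-1/2}$ into exactly $N^{-1/3}$ (Theorems~\ref{thm:gap} and~\ref{thm:further}). Even a learner with linear regret can be matched in value, at a rate that is necessarily polylogarithmic (Theorems~\ref{thm:value} and~\ref{thm:further}).
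\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Learner and environment & Upper bound & Lower bound\\
\midrule
Regret $\sqrt t$, bounded memory & $\tilde O(N^{-1/2})$ & --\\
Regret $\sqrt t$, uniform gap & $O(N^{-1/3})$ & $\Omega(N^{-1/3})$\\
Regret $\sqrt t$, no further condition & $e^{-(1-o(1))\sqrt{2\kappa\log N}}$ & $e^{-(1+o(1))\sqrt{2\kappa\log N}}$\\
Any regret (excess over the learner) & $O(\log^{-1/2}N)$ & $\Omega(\log^{-4}N)$\\
\bottomrule
\end{tabular}
\caption{The observer's predictive regret for Bernoulli rewards and fixed $K$.}
\label{tab:rates}
\end{table}

\section{Related Work}

{\bfseries Learning from a learner.}
Inference from the behavior of an agent that is still learning has been studied in reinforcement learning \cite{jacq2019}, in multi-armed and linear bandits \cite{guo2022,guha2024,petriconi2026}, and in contextual bandits \cite{huyuk2022,kong2026}. These works treat particular families of algorithms or parametric rewards. We take the criterion of predictive regret, and the use of a burn-in, from \citet{kong2026}. Their assumptions and ours are incomparable. Their observer knows the reward model but not the learner's algorithm. Ours knows a countable list of algorithms and nothing about the mean rewards.

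{\bfseries Imitation with a reward or policy class.}
Given a finite reward class, multiplicative weights over reward functions competes with an arbitrary demonstrator \cite{syed2007,joshi2025}. Online inverse optimization gives analogous guarantees for linear rewards and suboptimal agents \cite{sakaue2025,sakaue2026}. Maximum likelihood handles a stationary demonstrator from a finite policy class \cite{foster2024}. \citet{hanneke2026} characterize the classes that can be learned from demonstrations when several answers are correct. They exhibit a class that is learnable from one bandit answer but not from an arbitrary correct demonstrator. Our upper bounds show that this obstruction disappears, for every class, when the demonstrator has to acquire its knowledge from feedback at a bounded rate.

{\bfseries Social and private learning.}
In social learning, the imitation principle states that an agent asymptotically does as well as anyone whose actions it observes \cite{gale2003,rosenberg2009}. Our upper bounds are contextual versions of this principle. Private sequential learning \cite{tsitsiklis2018,xu2019} asks how many extra queries are needed to hide a target from an eavesdropper. Our lower bound describes how long a policy can be hidden at constant regret.

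{\bfseries Calibrated forecasting.}
Our forecasting subroutine is an instance of defensive forecasting \cite{vovk2005}, with tests in the style of multicalibration \cite{hebert2018}. Its update is close to those in \cite{syed2007,joshi2025}. Simulating an algorithm on all the feedback it could have received is also a known device, for example in agnostic online learning \cite{bendavid2009}. The new ingredients are the tests that link different time scales, the analysis of the vote, and the lower bounds.

\section{Preliminary}

\subsection{General Contextual Bandits}
There are $K\ge2$ arms, and standard Borel spaces $\mathcal X$ of contexts and $\mathcal Y$ of feedback. An \emph{environment} consists of a context distribution $\cD$, a measurable mean reward $f:\mathcal X\times[K]\to[0,1]$, and a feedback kernel $Q(\cdot\mid x,a)$. The feedback can be a noisy reward, but our upper bounds need no relation between $Q$ and $f$. Put
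\[
\Delta(x,a)=\max_{a'}f(x,a')-f(x,a).
\]
A policy $\pi$ maps a context to a probability vector $\pi(x)=\pi(\cdot\mid x)$ on $[K]$. We identify a deterministic policy with the arm it selects, and write $e_a$ for the point mass at $a$. Logarithms are natural, so $1/K\le\kappa\le\log2$.

\subsection{Inverse Contextual Bandits}
\textbf{The Learner.}
In round $t$, a context $x_t\sim\cD$ is drawn independently of the past. The learner chooses $a_t$ and privately receives $y_t\sim Q(\cdot\mid x_t,a_t)$. It may use its whole history and private randomness. Its regret is $R(t)=\E\sum_{i\le t}\Delta(x_i,a_i)$.

\textbf{The Observer.}
The observer sees the log $O_N$, where $O_t=(x_1,a_1,\dots,x_t,a_t)$, and outputs a policy. It may randomize, and it has no influence on the learner.

\begin{definition}[Predictive Regret]
The predictive regret of a policy $\pi$ is
\[
\rho(\pi)=\E_{x\sim\cD}\sum_a\pi(a\mid x)\Delta(x,a).
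\]
\end{definition}

Let $p_t(a\mid x)=\Pr(a_t=a\mid O_{t-1},x_t=x)$. This policy depends on the environment, so the observer cannot compute it. It satisfies $R(t)=\sum_{i\le t}\E\rho(p_i)$. Inside expectations, $x$ always denotes a fresh context drawn from $\cD$ independently of everything else.

\section{Multi-Scale Suffix Voting}

Fix times $T=t_0<t_1<\dots<t_S\le N$.

\textbf{Phase I: Burn-In.} The observer makes no forecasts during the first $T$ rounds.

\textbf{Phase II: Forecasting and Voting.} Block $s$ consists of the $L_s=t_s-t_{s-1}$ rounds in $(t_{s-1},t_s]$. The observer forecasts the learner's policy throughout the block and keeps the forecast from one random round. The $S$ retained forecasts then vote. We denote the learner's average regret in block $s$ by
\[
\varepsilon_s=\frac{R(t_s)-R(t_{s-1})}{L_s}.
\]

\subsection{Learner's Algorithm}
Some limit on the learner's private knowledge is necessary. Suppose there are far more than $N$ equally likely contexts, with independent random optimal arms. A learner with these arms built in has zero regret, yet its log says nothing about unseen contexts. We use the following condition.

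\begin{assumption}[Information Profile]\label{ass:info}
For each $t$, the observer is given a probability space $(\mathcal Z_t,\nu_t)$ and a jointly measurable family of policies $\{\pi_t^z:z\in\mathcal Z_t\}$, which may depend on $O_{t-1}$. There are distributions $P_t$ on $\mathcal Z_t$, depending on $O_{t-1}$ and on the environment, and a nondecreasing function $I$, such that
\[
p_t=\int\pi_t^z\,P_t(dz),\qquad \E\,\KL(P_t\|\nu_t)\le I(t).
\]
The observer is not given $P_t$ or $I$.
\end{assumption}

In the standard feedback models, every learner satisfies this condition with $I(t)=O(t)$.

\begin{example}[Finite feedback]\label{ex:finite}
Let $z=(y_1,\dots,y_{t-1})$, and let $\pi_t^z$ be the learner's conditional action distribution given the history $(O_{t-1},z)$. Private randomness is averaged out, and $\pi_t^z$ is determined by the algorithm. Let $P_t$ be the law of $z$ given $O_{t-1}$, and let $\nu_t$ be uniform. Then $I(t)=t\log|\mathcal Y|$ is valid in every environment. This covers Bernoulli rewards and partial monitoring with finitely many signals.
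\end{example}

\begin{example}[Noisy real rewards]\label{ex:gauss}
Suppose $\KL(Q(\cdot\mid x,a)\|\nu)\le b_0$ for a known $\nu$ and all $x,a$. For Gaussian rewards of variance $\gamma^2$, this holds with $\nu=\mathcal N(1/2,\gamma^2)$ and $b_0=1/(8\gamma^2)$. Define $\pi_t^z$ and $P_t$ as above, and take $\nu_t=\nu^{\otimes(t-1)}$. By the chain rule, $\E\,\KL(P_t\|\nu_t)$ is at most the divergence of the law of the full history from $(\cD\otimes\mathrm{Unif}[K]\otimes\nu)^{\otimes(t-1)}$. Applying the chain rule round by round shows that $I(t)=t(b_0+\log K)$ is valid.
\end{example}

\begin{example}[Unknown algorithm]\label{ex:list}
Suppose the learner is only known to belong to a countable list, such as the list of all programs. Put a prior on the list and include the index in $z$. A learner of prior weight $e^{-c_0}$ increases $I(t)$ by $c_0$.
\end{example}

\begin{example}[Bounded memory]\label{ex:memory}
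Suppose that before seeing $x_t$, the learner selects a policy from a known finite class $\Pi$, by an arbitrary unknown rule. Taking $z$ to be this policy gives $I(t)=\log|\Pi|$. In particular, a known learner with $m$ bits of memory has $I(t)=m\log2$. This includes finite-precision implementations of LinUCB, linear Thompson sampling and neural policies.
\end{example}

\subsection{Observer's Algorithm}

{\bfseries The forecaster.}
Fix a continuous $\psi:[0,1]\to\mathbb R$. For a function $w:\mathcal X\times[K]\to\mathbb R$ and probability vectors $q,p$, define
\[
g^w(x,q,p)=\sum_a w(x,a)\,\psi(q_a)\,(q_a-p_a).
\]
At the start of a block, the forecaster receives uniformly bounded \emph{tests} $\{w_\omega\}_{\omega\in\Omega}$ with $|g^{w_\omega}|\le1/2$, and a prior $\mu$ on $\Omega$. It maintains an unnormalized measure $\mu_t$, equal to $\mu$ in the first round of the block, and sets
\begin{align}
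q_t(x)&\in\argmin_{q}\ \sum_a\Big(\int w_\omega(x,a)\,\mu_t(d\omega)\Big)\int_0^{q_a}\psi(u)\,du,\label{eq:forecast}\\
\mu_{t+1}(d\omega)&=\big(1+g^{w_\omega}(x_t,q_t(x_t),e_{a_t})\big)\,\mu_t(d\omega).\label{eq:update}
\end{align}
The minimum is over probability vectors. Choosing the lexicographically smallest minimizer makes $q_t$ measurable. At the end of block $s$, the observer draws an independent uniform round $\tau_s$ from the block. We write
\[
q^{(s)}=q_{\tau_s},\qquad p^{(s)}=p_{\tau_s}.
\]

{\bfseries The tests.}
Take $\psi(u)=\min\{1/(1-u),6\}$, and fix caps $\Gamma_{r,s}\ge1$ for $0\le r<s\le S$. A \emph{schedule} is a set $\sigma\subseteq[S]$, and we put $\max\emptyset=0$. The \emph{score} of a schedule is defined by $V_\emptyset=1$ and
\begin{equation}\label{eq:score}
V_{\sigma\cup\{s\}}(x,a)=\min\{V_\sigma(x,a),\Gamma_{r,s}\}\cdot\psi\big(q^{(s)}(a\mid x)\big),\qquad r=\max\sigma<s.
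\end{equation}
Apart from the truncations, the score is the wealth of a gambler who bets against arm $a$ at the forecast odds in the blocks of $\sigma$, and wins every bet.

The tests of block $s$ are indexed by $\omega=(a,\sigma,z)$. Under the prior, $a\in[K]$ and $\sigma\subseteq[s-1]$ are uniform. Given these, $z=(z_1,\dots,z_r)\sim\nu_{\tau_1}\otimes\dots\otimes\nu_{\tau_r}$, where $r=\max\sigma$. The test is
\begin{equation}\label{eq:test}
w_\omega(x,a')=\frac{\mathbf 1[a'=a]}{36S}\cdot\frac{\min\{V_\sigma(x,a),\Gamma_{r,s}\}}{\Gamma_{r,s}}\cdot\prod_{i=1}^r\big(1-\pi_{\tau_i}^{z_i}(a\mid x)\big).
\end{equation}
These tests are known to the observer when block $s$ starts, and they satisfy $|g^{w_\omega}|\le1/6$.

\begin{algorithm}[ht]
\caption{Multi-Scale Suffix Voting}\label{alg:vote}
\begin{algorithmic}
\STATE {\bfseries Input:} Log $O_N$, times $t_0,\dots,t_S$, caps $\Gamma_{r,s}$, and $(\nu_t,\pi_t^z)$ from Assumption~\ref{ass:info}.
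\FOR{$s=1,\dots,S$}
\STATE Run \eqref{eq:forecast}--\eqref{eq:update} on block $s$ with the tests \eqref{eq:test}.
\STATE Draw $\tau_s$ uniformly from block $s$ and keep $q^{(s)}=q_{\tau_s}$.
\ENDFOR
\STATE \textbf{return} $\tilde\pi(x)=\argmax_a\sum_{s=1}^Sq^{(s)}(a\mid x)$, breaking ties by a fixed rule.
\end{algorithmic}
\end{algorithm}

\section{Provable Guarantees for the Observer}

{\bfseries From regret to missed arms.}
Define
\[
M_r(x,a)=\prod_{i=1}^r\big(1-p^{(i)}(a\mid x)\big),\qquad M_0=1.
\]
This is the probability that independent draws from $p^{(1)}(x),\dots,p^{(r)}(x)$ all miss arm $a$. The next lemma is the only step in the analysis of Algorithm~\ref{alg:vote} that involves rewards.

\begin{lemma}\label{lem:miss}
$\E\rho(\tilde\pi)\le\sum_{s=1}^S\varepsilon_s+\E\,M_S(x,\tilde\pi(x))$.
\end{lemma}
\begin{proof}
The union bound gives $1\le\sum_sp^{(s)}(a\mid x)+M_S(x,a)$. Multiply by $\Delta(x,a)\in[0,1]$ and take $a=\tilde\pi(x)$. Adding the nonnegative terms of the other arms, we get
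\[
\Delta(x,\tilde\pi(x))\le\sum_s\sum_{a'}p^{(s)}(a'\mid x)\Delta(x,a')+M_S(x,\tilde\pi(x)).
\]
Now take expectations and use $\E\rho(p^{(s)})=\varepsilon_s$.
\end{proof}

{\bfseries Calibration against earlier scales.}
The forecasts of a block pass each test, up to an error governed by the prior weight of that test.

\begin{lemma}\label{lem:forecast}
Run \eqref{eq:forecast}--\eqref{eq:update} on block $s$. Suppose that the tests, the prior $\mu$, and a distribution $P$ on $\Omega$ are determined by $(O_{t_{s-1}},\tau_1,\dots,\tau_{s-1})$. Let $\bar w=\int w_\omega\,P(d\omega)$. Then
\[
\E\,g^{\bar w}\big(x,q^{(s)}(x),p^{(s)}(x)\big)\le\frac{\E\,\KL(P\|\mu)}{L_s}+\E\int\max_{q,p}g^{w_\omega}(x,q,p)^2\,P(d\omega).
\]
\end{lemma}
\begin{proof}
Write $g_t(\omega)=g^{w_\omega}(x_t,q_t(x_t),e_{a_t})$. At the minimizer $q_t(x_t)$, the objective in \eqref{eq:forecast} has nonnegative derivative in the direction $e_{a_t}-q_t(x_t)$. This says that $\int g_t\,d\mu_t\le0$. Hence the mass of $\mu_t$ never increases, and $\int\prod_t(1+g_t)\,d\mu\le1$, where $t$ ranges over the block.

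The Donsker--Varadhan inequality states that $\int h\,dP\le\KL(P\|\mu)+\log\int e^h\,d\mu$ for bounded $h$. Apply it to $h=\sum_t\log(1+g_t)$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
\[
\sum_t\int g_t\,dP\le\KL(P\|\mu)+\sum_t\int g_t^2\,dP.
\]
Given $(O_{t-1},\tau_1,\dots,\tau_{s-1})$, the tests, $P$ and $q_t$ are fixed, while $x_t\sim\cD$ and $a_t\sim p_t(x_t)$. As $g^w$ is linear in $w$ and affine in $p$, we have $\E\int g_t\,dP=\E\,g^{\bar w}(x,q_t(x),p_t(x))$. For the same reason, $\E\int g_t^2\,dP$ is at most the last term in the lemma. Divide by $L_s$ and use that $\tau_s$ is independent and uniform.
\end{proof}

We use this to show that an arm with a high score is rarely missed. Define
\[
I_r=\log K+S+\sum_{i=1}^rI(t_i),\qquad B=\max_{0\le r<s\le S}\frac{\Gamma_{r,s}\,I_r}{L_s}.
\]

\begin{lemma}\label{lem:wealth}
Under Assumption~\ref{ass:info}, every arm $a$ and schedule $\sigma$ satisfy
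\[
\E\big[M_S(x,a)V_\sigma(x,a)\big]\le e(1+36S^2B).
\]
Consequently, if a fixed family $\Sigma$ of schedules and a number $v>0$ satisfy $\max_{\sigma\in\Sigma}V_\sigma(x,\tilde\pi(x))\ge v$ for all $x$ and all outcomes, then
\begin{equation}\label{eq:master}
\E\rho(\tilde\pi)\le\sum_{s=1}^S\varepsilon_s+eK(1+36S^2B)\,\frac{|\Sigma|}{v}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $a$ and omit the arguments $(x,a)$. Put $F(\sigma)=\E[M_{\max\sigma}V_\sigma]$, so that $F(\emptyset)=1$. Let $r=\max\sigma<s$, and abbreviate
\[
W=M_r\min\{V_\sigma,\Gamma_{r,s}\},\qquad q=q^{(s)}(a\mid x),\qquad p=p^{(s)}(a\mid x).
\]
Apply Lemma~\ref{lem:forecast} to the distribution $P$ that fixes $(a,\sigma)$ and draws $z\sim P_{\tau_1}\otimes\dots\otimes P_{\tau_r}$. The times $\tau_i\le t_i$ are independent of the log, so $\E\,\KL(P\|\mu)\le I_r$. The coordinates of $z$ are independent under $P$, so $\bar w(x,a)=W/(36S\Gamma_{r,s})$, and $\bar w$ vanishes on the other arms. Moreover,
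\[
\max(g^{w_\omega})^2\le36\,w_\omega(x,a)^2\le w_\omega(x,a)/S.
\]
Multiplying the conclusion of Lemma~\ref{lem:forecast} by $36S\Gamma_{r,s}$ therefore gives
\[
\E[W\psi(q)(q-p)]\le36SB+\E[W]/S.
\]
Since $M_s\le M_r(1-p)$, $\psi(q)(1-q)\le1$ and $\E[W]\le F(\sigma)$,
\begin{align*}
F(\sigma\cup\{s\})&\le\E[W\psi(q)(1-q)]+\E[W\psi(q)(q-p)]\\
&\le(1+1/S)F(\sigma)+36SB.
\end{align*}
Iterating at most $S$ times gives $F(\sigma)\le e(1+36S^2B)$ for all $\sigma$. The first claim follows because $M_S\le M_{\max\sigma}$. For the second, combine Lemma~\ref{lem:miss} with
\[
M_S(x,\tilde\pi(x))\le\frac1v\sum_a\sum_{\sigma\in\Sigma}M_S(x,a)V_\sigma(x,a).\qedhere
\]
\end{proof}

{\bfseries The winning arm has a high score.}
By convexity, $-\log(1-u)\ge\kappa+\frac K{K-1}(u-\frac1K)$. On $[0,1]$ the right side is at most $\kappa+1<\log6$, so it is also a lower bound for $\log\psi(u)$. The arm $\tilde\pi(x)$ has total forecast at least $S/K$. Thus the numbers $h_s=\log\psi\big(q^{(s)}(\tilde\pi(x)\mid x)\big)$ satisfy
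\begin{equation}\label{eq:mass}
0\le h_s\le2,\qquad\sum_{s=1}^Sh_s\ge\kappa S.
\end{equation}

Without caps, the score could reach $e^{\kappa S}$. When the blocks are dyadic and $I(t)$ is linear, we need caps of order $2^{s-r}$ to keep $B$ bounded. A gambler with wealth $2^k$ must then wait $k$ blocks between bets. This leaves time for about $\sqrt S$ bets, which explains the square root in the rate.

\begin{lemma}\label{lem:schedule}
Let $\Gamma_{r,s}=2^{s-r}$, $U=\sqrt{2\kappa S\log2}$ and $\lambda=3+2\log S$. There are $\Sigma$ and $v$, depending only on $S$ and $K$, that satisfy the hypothesis of \eqref{eq:master} and
\[
|\Sigma|/v\le\exp\big(-U+2\sqrt{U\lambda}\big).
\]
\end{lemma}
\begin{proof}
Let $m=\lfloor\sqrt{U/\lambda}\rfloor$ and $\log v=m\big(\frac U{m+1}-3\big)$. Then
\[
S^{2m}/v=\exp\Big(-U+\frac U{m+1}+m\lambda\Big)\le\exp\big(-U+2\sqrt{U\lambda}\big),
\]
so a family of size at most $S^{2m}$ suffices. If $v\le1$, take $\Sigma=\{\emptyset\}$. Otherwise $m\ge1$ and $U/(m+1)>3$. Choose a positive integer $H$ such that $d=H\log2$ satisfies
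\[
\frac U{m+1}-3\le d\le\frac U{m+1}-2.
\]
Let $\Sigma$ consist of the subsets of $[S]$ formed by $m$ successive nonempty arithmetic progressions, the $k$-th of which has difference $kH$. Each progression is determined by its endpoints, so $|\Sigma|\le S^{2m}$.

Fix $x$, and call $\sum_{s\in E}h_s$ the mass of a set $E$. Going from left to right, cut off consecutive intervals $E_1,\dots,E_m$ of $[S]$, where $E_k$ is the shortest interval of mass at least $kH(d+2)$. The mass of $E_k$ is at most $kH(d+2)+2\le kH(d+4)$. By \eqref{eq:mass}, all $m$ intervals exist, because
\[
\sum_{k=1}^mkH(d+4)=\frac{m(m+1)\,d(d+4)}{2\log2}\le\frac{(m+1)^2(d+2)^2}{2\log2}\le\frac{U^2}{2\log2}=\kappa S.
\]
Delete the first $kH$ elements of $E_k$. The remaining mass is at least $kHd$, so some residue class modulo $kH$ of the remainder has mass at least $d$. These $m$ progressions form a schedule $\sigma\in\Sigma$.

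Each element of the $k$-th progression lies at distance at least $kH$ from its predecessor in $\sigma\cup\{0\}$. Its cap in \eqref{eq:score} is therefore at least $e^{kd}$. Suppose the log-score is at least $(k-1)d$ before this progression. As $h_s\ge0$, after a prefix of the progression with mass $u$ it is at least $\min\{kd,(k-1)d+u\}$. At the end of the progression it is at least $kd$. By induction on $k$, $V_\sigma(x,\tilde\pi(x))\ge e^{md}\ge v$.
\end{proof}

{\bfseries Regret bounds.}
We now combine the lemmas.

\begin{theorem}[Model-Free Imitation]\label{thm:main}
Let $T\ge S+\log K$ and $2^ST\le N$. Suppose Assumption~\ref{ass:info} holds with $I(t)\le bt$ for all $t\ge T$, where $b\ge1$. Run Algorithm~\ref{alg:vote} with $t_s=2^sT$ and $\Gamma_{r,s}=2^{s-r}$. Then, with $U=\sqrt{2\kappa S\log2}$,
\[
\E\rho(\tilde\pi)\le\sum_{s=1}^S\varepsilon_s+400\,bKS^2\exp\Big(-U+2\sqrt{U(3+2\log S)}\Big).
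\]
\end{theorem}
\begin{proof}
We have $I_r\le T+bT(2^{r+1}-2)\le2^{r+1}bT$ and $L_s=2^{s-1}T$. Hence $B\le4b$, and $e(1+36S^2B)\le400\,bS^2$. Substitute this and Lemma~\ref{lem:schedule} into \eqref{eq:master}.
\end{proof}

\begin{corollary}\label{cor:rate}
Fix $K$, constants $b,c_0,C$, and $\alpha\in(0,1]$. Suppose $I(t)\le bt+c_0$ for all $t$, and $R(t)\le Ct^{1-\alpha}$ for $t\le N$. Take $T=\lceil\exp(\log^{2/3}N)\rceil$ and $S=\lfloor\log_2(N/T)\rfloor$. Then, as $N\to\infty$ and uniformly over all such learners and environments,
\[
\E\rho(\tilde\pi)\le\exp\Big(-\sqrt{2\kappa\log N}+O\big(\log^{1/4}N\cdot\sqrt{\log\log N}\big)\Big).
\]
The observer does not need to know $b$, $c_0$, $C$ or $\alpha$.
\end{corollary}
\begin{proof}
For large $N$, Theorem~\ref{thm:main} applies with $b+1$ in place of $b$. Its first term is at most $\sum_s2C(2^sT)^{-\alpha}=O(\exp(-\alpha\log^{2/3}N))$, which is negligible. In its second term, $S=O(\log N)$ and $U=\sqrt{2\kappa\log N}-O(\log^{1/6}N)$.
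\end{proof}

If the learner's private information stays bounded, the blocks need not grow. The same algorithm then recovers the learner's own rate.

\begin{corollary}[Bounded Memory]\label{cor:memory}
Suppose $I(t)\le\bar I$ for all $t$, $N\ge3$, and $S=\lceil K\log N\rceil\le N$. With $t_s=s\lfloor N/S\rfloor$ and $\Gamma_{r,s}=N$, Algorithm~\ref{alg:vote} satisfies
\[
\E\rho(\tilde\pi)\le\frac{2S\,R(N)+200\,KS^4(\bar I+2)}{N}.
\]
For fixed $K$, this is $\tilde O\big((R(N)+\bar I+1)/N\big)$.
\end{corollary}
\begin{proof}
Since $L_s\ge N/(2S)$ and $I_r\le S(\bar I+2)$, we have $\sum_s\varepsilon_s\le2SR(N)/N$ and $B\le2S^2(\bar I+2)$. By \eqref{eq:score} and \eqref{eq:mass}, $V_{[S]}(x,\tilde\pi(x))\ge\min\{N,e^{\kappa S}\}=N$. Apply \eqref{eq:master} with $\Sigma=\{[S]\}$ and $v=N$.
\end{proof}

Two simpler observers give the remaining upper bounds in Table~\ref{tab:rates}. Their proofs are in Appendix~\ref{app:details}.

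\begin{theorem}[Uniform Gap]\label{thm:gap}
Suppose that in every context, all arms but one have $\Delta(x,a)\ge\Delta_{\min}>0$. Under Assumption~\ref{ass:info}, for each $1\le T<N$ there is an observer whose output $\bar q$ satisfies
\[
\E\rho(\bar q)\le\frac{2R(T)}{\Delta_{\min}T}+\frac{2I(T)+3R(N)/\Delta_{\min}}{N-T}.
\]
If $I(t)=O(t)$, $R(t)=O(t^{1-\alpha})$ and $\Delta_{\min}$ is fixed, then $T=\lceil N^{1/(1+\alpha)}\rceil$ gives $O(N^{-\alpha/(1+\alpha)})$.
\end{theorem}

\begin{theorem}[Arbitrary Regret]\label{thm:value}
Under the hypotheses of Theorem~\ref{thm:main}, and with the same blocks, there is an observer whose output $\bar q$ satisfies
\[
\E\rho(\bar q)\le\frac1S\sum_{s=1}^S\varepsilon_s+5\sqrt{\frac{bK}S}.
\]
\end{theorem}

\begin{remark}
Take $T=\lceil\sqrt N\rceil$ and $S=\lfloor\log_2(N/T)\rfloor$ in Theorem~\ref{thm:value}. The observer then matches the learner's value, averaged over time scales, up to $O(\log^{-1/2}N)$. This applies even if the learner's model is misspecified. Since $\varepsilon_s\le2\sup_{t\ge T}R(t)/t$, the observer's predictive regret tends to zero whenever $R(t)=o(t)$.
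\end{remark}

\section{Limits of Reward-Free Observation}

All environments in this section have Bernoulli rewards, and the feedback is the reward. Example~\ref{ex:finite} therefore applies. The observer may know the learner, the context distribution and the family of environments. These may depend on $N$. We identify the arms with $\mathbb Z_K$ and put $\beta=1-1/K=e^{-\kappa}$.

\subsection{Hard Instances}\label{sec:instances}

{\bfseries A tree of keys.}
Fix positive integers $J,m_1,\dots,m_J$. A \emph{task context} is a tuple $x=(i_1,c_1,\dots,i_J,c_J)$ with $i_j\in[m_j]$ and $c_j\in\mathbb Z_K$. Its level-$j$ \emph{node} is the prefix
\[
v_j(x)=(i_1,c_1,\dots,i_{j-1},c_{j-1},i_j).
\]
There are $n_j=Km_jn_{j-1}$ nodes at level $j$, where $n_0=1/K$. An environment is indexed by a map $\theta$ that assigns a \emph{key} in $\mathbb Z_K$ to each node. Define
\[
\zeta_j(x)=\theta(v_j(x))+c_j,\qquad Z(x)=\{\zeta_1(x),\dots,\zeta_J(x)\}.
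\]
The labels $\zeta_1,\dots,\zeta_J$ are independent and uniform if $\theta$ is fixed and $x$ is uniform. The same holds if $x$ is fixed and $\theta$ is uniform.

Some nodes are called \emph{live}, according to one of two rules. Under the \emph{full rule}, all nodes are live. Under the \emph{covering rule}, $v_j(x)$ is live if $\{\zeta_1(x),\dots,\zeta_{j-1}(x)\}\ne\mathbb Z_K$. Under either rule, ancestors of live nodes are live, and the keys of the live nodes at levels less than $j$ determine which level-$j$ nodes are live. The number $k_j\ge1$ of live level-$j$ nodes does not depend on $\theta$.

Suppose that $n_J\ge N$, and that $k_j\le An_{j-1}$ for an integer $A$ and all $j$. Set
\[
\Lambda=\lceil\log(2Jn_JN)\rceil,\qquad u_j=4JKA\Lambda\,n_j\quad(0\le j\le J),\qquad\delta=\frac1{8J^2KA\Lambda}.
\]
Stage $0$ consists of the first $u_0$ rounds, and stage $j\ge1$ of the rounds in $(u_{j-1},u_j]$. Note that $u_J\ge N$ and
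\begin{equation}\label{eq:rare}
\delta u_j=\frac{n_j}{2J},\qquad\text{so in particular}\qquad\delta u_0\le\frac14.
\end{equation}

{\bfseries Contexts and rewards.}
With probability $\delta$, the context is a uniform task context. Its rewards are specified later. Otherwise it is a \emph{query} $(j,k,c)$, obtained by drawing $j\in[J]$, then $k\in[k_j]$, then $c\in\mathbb Z_K$ uniformly. This distribution does not depend on $\theta$.

On a query, arm $0$ has mean $1/2$ if the $k$-th live level-$j$ node, in lexicographic order, has key $c$. Otherwise arm $0$ has mean $1$. All other arms have mean $0$. So arm $0$ is always optimal, and a zero reward from it privately reveals a key.

An \emph{ideal learner} is given the keys of the live level-$j$ nodes at the start of stage $j$. It plays arm $0$ on queries and throughout stage $0$. Its other actions are functions of the contexts so far and of the keys it has been given.

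\begin{lemma}\label{lem:simulate}
For every ideal learner there is an ordinary learner that, for every $\theta$, produces the same log $O_N$ with probability at least $1-1/(2N)$.
\end{lemma}
\begin{proof}
The ordinary learner plays arm $0$ on queries and records $(j,k,c)$ whenever the reward is zero. Suppose that by round $u_{j-1}$ it has a record for every pair $(j',k)$ with $j'\le j$. It can then reconstruct the live nodes and their keys level by level, and it follows the ideal learner in stage $j$. In all other cases it plays arm $0$.

In each round, a given pair $(j,k)$ is recorded with probability
\[
\frac{1-\delta}{2Jk_jK}\ge\frac1{4JKAn_{j-1}}=\frac\Lambda{u_{j-1}}.
\]
It is therefore still missing after round $u_{j-1}$ with probability at most $e^{-\Lambda}$. A union bound over at most $Jn_J$ pairs finishes the proof.
\end{proof}

Passing from the ideal learner to the ordinary one changes $R(N)$ by at most $1/2$. It changes the expected predictive regret of any observer by at most $1/(2N)$.

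Finally, when a task context $x_t$ arrives in stage $j\ge1$, we \emph{mark} the node $v_j(x_t)$. Marks depend only on the contexts. By \eqref{eq:rare}, a fresh uniform task context $x$ satisfies
\begin{equation}\label{eq:marked}
\Pr\big(v_j(x)\text{ is marked by round }N\big)\le\frac1{2J}\qquad\text{for every }j.
\end{equation}

\subsection{Results}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
For every $K\ge2$ there is $c_K>0$ such that the following holds for all large $N$. There are a finite family of environments and a learner with $R(N)\le1$ in each of them, such that the output $\tilde\pi$ of any observer satisfies
\[
\E\rho(\tilde\pi)\ge\frac{c_K}{\log^2N}\exp\big(-\sqrt{2\kappa\log N}\big)
\]
in some environment of the family.
\end{theorem}
\begin{proof}
\emph{Parameters.} Use the covering rule, with
\[
J=\big\lceil\sqrt{2\log N/\kappa}\big\rceil+1,\qquad m_j=\lceil\beta^{-(j-1)}\rceil.
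\]
Then $n_J\ge e^{\kappa J(J-1)/2}\ge N$. A union bound over the missing arm gives $k_j\le K\beta^{j-1}n_j\le2K^2n_{j-1}$, so we can take $A=2K^2$. Also $\log n_J\le J\log(2K)+\kappa J^2/2=O_K(\log N)$. Hence $\delta=\Omega_K(\log^{-2}N)$. On task contexts, let $f(x,a)=\mathbf 1[a\in Z(x)]$.

\emph{The learner.} On a task context $x_t$ in stage $j\ge1$, the ideal learner finds the smallest $l$ for which $v_l(x_t)$ is marked. We have $l\le j$, since $v_j(x_t)$ is marked on arrival. It plays $\zeta_l(x_t)$ if $v_l(x_t)$ is live, and arm $0$ otherwise. The action is optimal in both cases, because $Z(x_t)=\mathbb Z_K$ in the second. Its regret is therefore at most $\delta u_0\le1/4$. The ordinary learner of Lemma~\ref{lem:simulate} has $R(N)\le1$.

\emph{A symmetry of the log.} Fix the contexts $x_1,\dots,x_N$. For $c\in\mathbb Z_K$, obtain $\theta^{+c}$ from $\theta$ by adding $c$ to the key of every node that is unmarked after round $N$. We claim that the ideal learner has the same log under $\theta$ and $\theta^{+c}$.

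Consider a task round after stage $0$, with smallest marked level $l$. The nodes $v_1(x_t),\dots,v_{l-1}(x_t)$ are unmarked. They remain so, since their stages have ended. Hence $\zeta_1(x_t),\dots,\zeta_{l-1}(x_t)$ all shift by $c$, which does not affect whether $v_l(x_t)$ is live. The node $v_l(x_t)$ is marked, so $\zeta_l(x_t)$ is unchanged. The action is therefore unchanged. All other actions equal $0$, and the claim follows.

\emph{The observer.} Draw $\theta$ uniformly. Condition on the contexts, on the observer's randomness, and on a test task context $x$ none of whose nodes is marked. Replacing $\theta$ by $\theta^{+c}$ preserves its distribution and the observer's output, and it replaces $Z(x)$ by $Z(x)+c$. Averaging over $c$ shows that the observer plays outside $Z(x)$ with probability
\[
\E\big[1-|Z(x)|/K\big]=\beta^J.
\]
Such an action has regret $1$. By \eqref{eq:marked}, a fresh context is a task context with no marked node with probability at least $\delta/2$. Against the ordinary learner, the observer's expected predictive regret, averaged over $\theta$, is thus at least
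\[
\frac{\delta\beta^J}2-\frac1{2N}.
\]
Since $\kappa J\le\sqrt{2\kappa\log N}+2\kappa$, the theorem follows for large $N$.
\end{proof}

Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower} together give our main conclusion.

\begin{corollary}[Minimax Rate]\label{cor:minimax}
Fix $K\ge2$ and $\alpha\in(0,1]$. Consider all pairs of a learner and a family $\mathcal E$ of Bernoulli environments such that $R(t)\le t^{1-\alpha}$ for all $t\le N$ throughout $\mathcal E$. Then
\[
\sup_{(\mathrm{learner},\,\mathcal E)}\ \inf_{\mathrm{observer}}\ \sup_{\mathrm{environment}\in\mathcal E}\ \E\rho(\tilde\pi)=\exp\Big(-(1+o(1))\sqrt{2\kappa\log N}\Big).
\]
Algorithm~\ref{alg:vote} attains this rate without knowing $\mathcal E$.
\end{corollary}

The learner in Theorem~\ref{thm:lower} exploits ties between arms. Part (a) of the next theorem shows that polynomial rates also fail for a learner that simply moves to better and better policies. Parts (b) and (c) give the other lower bounds in Table~\ref{tab:rates}. The proof is in Appendix~\ref{app:further}.

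\begin{theorem}\label{thm:further}
Fix $K\ge2$ and $\alpha\in(0,1]$. For each statement below and all large $N$, there are a learner and a finite family of environments for which it holds. The bound on the observer holds for every observer, in some environment of the family.
\begin{enumerate}
\item[(a)] Every context has a unique optimal arm, and $R(N)\le1$. With probability at least $1-1/(2N)$, after an initial stage the learner follows a sequence of deterministic policies of strictly increasing value. Yet $\E\rho(\tilde\pi)=\Omega_K\big(e^{-2\sqrt{\kappa\log N}}/\log^2N\big)$.
\item[(b)] For some $u_0=O_K(\log^2N)$, we have $\E\rho(\tilde\pi)\ge\max_{u_0<t\le N}\E\rho(p_t)+\Omega_K(\log^{-4}N)$.
\item[(c)] The gap condition holds with $\Delta_{\min}=1/2$, and $R(t)\le t^{1-\alpha}$ for all $t$. Yet $\E\rho(\tilde\pi)=\Omega_K(N^{-\alpha/(1+\alpha)})$.
\end{enumerate}
\end{theorem}

\section{Conclusion}
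A no-regret learner that gains private information at a bounded rate cannot prevent an observer from finding a good policy. It can, however, impose a superpolynomial delay. For a learner with regret $O(t^{1-\alpha})$, predictive regret $\epsilon$ requires $\exp\big((1+o(1))\log^2(1/\epsilon)/(2\kappa)\big)$ rounds in the worst case, and this many suffice. The agreement between the two agents' rates found in the linear model extends to all bounded-memory learners, but it does not follow from low regret, even with a gap.

Our results are statistical, and Algorithm~\ref{alg:vote} is not computationally efficient in general. We have not determined the optimal rate when $K$ grows with $N$, or the correct power of $\log N$ for learners with arbitrary regret.

\appendix
\section{Theoretical Details}\label{app:details}

\subsection{Proof of Theorem~\ref{thm:gap}}
\begin{proof}
The prefix of the log supplies a class of experts, and the suffix trains weighted majority \cite{littlestone1994} on that class. Draw $\tau$ uniformly from $[T]$ and put $\mu_{T+1}=\nu_\tau$. For $T<t\le N$, define
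\[
q_t=\frac{\int\pi_\tau^z\,\mu_t(dz)}{\int\mu_t(dz)},\qquad\mu_{t+1}(dz)=\Big(1-\frac{1-\pi_\tau^z(a_t\mid x_t)}2\Big)\mu_t(dz).
\]
The output $\bar q$ is the average of $q_{T+1},\dots,q_N$.

The mass of $\mu_{N+1}$ equals $\prod_t\big(1-(1-q_t(a_t\mid x_t))/2\big)$. Bound its logarithm from below by the Donsker--Varadhan inequality with $P_\tau$. Since $-u\le\log(1-u/2)\le-u/2$ on $[0,1]$, we obtain
\[
\sum_{t>T}\big(1-q_t(a_t\mid x_t)\big)\le2\sum_{t>T}\big(1-p_\tau(a_t\mid x_t)\big)+2\,\KL(P_\tau\|\nu_\tau).
\]
Let $a^*(x)$ be the optimal arm. Replacing $a_t$ by $a^*(x_t)$ on both sides costs at most $3$ for each round with $a_t\ne a^*(x_t)$. The expected number of such rounds is at most $R(N)/\Delta_{\min}$. Take expectations and divide by $N-T$:
\[
\E\big[1-\bar q(a^*(x)\mid x)\big]\le2\,\E\big[1-p_\tau(a^*(x)\mid x)\big]+\frac{2I(T)+3R(N)/\Delta_{\min}}{N-T}.
\]
The left side is at least $\E\rho(\bar q)$. The expectation on the right is at most $R(T)/(\Delta_{\min}T)$.
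\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}
\begin{proof}
Let $q^{(1)}$ be the uniform policy. In block $s\ge2$, run \eqref{eq:forecast}--\eqref{eq:update} with $\psi\equiv1$ and the tests
\[
w_{(r,z)}(x,\cdot)=\eta_{r,s}\big(q^{(r)}(x)-\pi_{\tau_r}^z(x)\big),\qquad\eta_{r,s}=\tfrac14\,2^{-(s-r)/2}.
\]
Under the prior, $r$ is uniform in $[s-1]$ and $z\sim\nu_{\tau_r}$. The difference of two probability vectors has Euclidean norm at most $\sqrt2$, so $|g^{w_{(r,z)}}|\le2\eta_{r,s}\le1/2$. The output is $\bar q=\frac1S\sum_sq^{(s)}$.

Write $\xi_s=q^{(s)}(x)-p^{(s)}(x)$. For $r<s$, apply Lemma~\ref{lem:forecast} to the distribution that fixes $r$ and draws $z\sim P_{\tau_r}$. Its expected divergence from the prior is at most $\log S+b2^rT\le2^{r+1}bT$. Hence
\[
\E\langle\xi_r,\xi_s\rangle\le\frac{4b\,2^{-(s-r)}}{\eta_{r,s}}+4\eta_{r,s}\le17b\,2^{-(s-r)/2}.
\]
It follows that
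\[
\E\Big\|\sum_s\xi_s\Big\|_2^2\le2S+34bS\sum_{k\ge1}2^{-k/2}\le85\,bS.
\]
The coordinates of each $\xi_s$ sum to zero, and $\|\Delta(x,\cdot)-\frac12\mathbf 1\|_2\le\sqrt K/2$. By Cauchy--Schwarz,
\[
\E\rho(\bar q)-\frac1S\sum_s\varepsilon_s=\frac1S\,\E\Big\langle\Delta(x,\cdot)-\tfrac12\mathbf 1,\sum_s\xi_s\Big\rangle\le\frac{\sqrt K}2\sqrt{\frac{85b}S}\le5\sqrt{\frac{bK}S}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:further}}\label{app:further}
\begin{proof}
For (a) and (b), use the construction of Section~\ref{sec:instances} with the full rule, $m_j=m$ for all $j$, and $A=Km$. The ideal learner plays $\zeta_j(x)$ on task contexts in stage $j$. Its log depends only on the contexts and on the keys of marked nodes. Draw $\theta$ uniformly. Given the log and a test task context $x$, the labels $\zeta_j(x)$ at unmarked nodes are then independent and uniform. In both parts we pass to an ordinary learner by Lemma~\ref{lem:simulate}.

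(a) Let $m=\lceil e^{\sqrt{\kappa\log N}}\rceil$ and $J=\lceil\log N/\log m\rceil$, so that $n_J\ge N$. On a task context, let $f(x,a)=0$ if $a\notin Z(x)$. Otherwise let
\[
f(x,a)=1-\frac{J-\max\{j:\zeta_j(x)=a\}}{JN}.
\]
The unique optimal arm is $\zeta_J(x)$. The ideal learner has regret at most $\delta u_0+\delta\le1/2$, so the ordinary learner has $R(N)\le1$.

For uniform $x$, the last index at which the label $\zeta_j(x)$ occurs is distributed as $\max\{j,G\}$. Here $G$ is the position of the last success in $J$ independent trials of success probability $1/K$, with $G=0$ if there is none. The value of the stage-$j$ policy is therefore strictly increasing in $j$.

On a task context with no marked node, the observer plays outside $Z(x)$ with probability $\beta^J$. By \eqref{eq:marked}, its expected predictive regret is at least $\delta\beta^J/2-1/(2N)$. The claim follows from $\delta=\Omega_K(1/(m\log^2N))$ and $\kappa J\le\sqrt{\kappa\log N}+\kappa$.

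(b) Let $m=1$ and $J=\lceil\log_KN\rceil+1$. Then $n_J\ge N$, $\delta=\Omega_K(\log^{-3}N)$ and $u_0=O_K(\log^2N)$. On task contexts, let
\[
f(x,a)=\frac1J\sum_{j=1}^J\mathbf 1[\zeta_j(x)=a].
\]
For every $\theta$, each policy $\zeta_j$ has mean reward $1/K+\beta/J$ on task contexts. By \eqref{eq:marked}, the observer's arm equals a given $\zeta_j(x)$ with probability at most $1/K+\beta/(2J)$. This also bounds its mean reward on task contexts. The learner is optimal on queries, so the observer falls short by at least $\delta\beta/(2J)=\Omega_K(\log^{-4}N)$. Passing to the ordinary learner reduces this difference by at most $1/N$.

(c) Let $n=\lceil N^{1/(1+\alpha)}\rceil$ and $\delta=\frac12(4Kn)^{-\alpha}$, and index the environments by $\theta\in\mathbb Z_K^n$. With probability $\delta$, the context is a uniform task $i\in[n]$, with $f(i,a)=\mathbf 1[a=\theta_i]$. Otherwise it is a uniform query $(i,c)\in[n]\times\mathbb Z_K$. On a query, arm $0$ has mean $1/2$ if $\theta_i=c$ and mean $1$ otherwise, and the other arms have mean $0$. The gap is at least $1/2$.

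The learner plays arm $0$ on queries. On task $i$, it plays $\theta_i$ if a zero reward on a query has revealed it, and arm $0$ otherwise. Each key is revealed with probability at least $1/(4Kn)$ per round. Hence
\[
R(t)\le\delta\min\{t,4Kn\}\le\delta(4Kn)^\alpha t^{1-\alpha}\le t^{1-\alpha}.
\]
Draw $\theta$ uniformly. A fresh task $i$ has not appeared as a task in the log with probability at least $1-\delta N/n\ge1/2$. On this event, given the contexts, the actions depend only on the rewards of queries about other keys. So $\theta_i$ is independent of the log, and the observer errs with probability $\beta\ge1/2$. Its expected predictive regret is at least $\delta/4=\Omega_K(N^{-\alpha/(1+\alpha)})$.
\end{proof}

\end{document}
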